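# A Minimax Optimal Online Single Time Scale Hebbian/Anti-Hebbian Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with Hebbian feedforward synapses and anti-Hebbian lateral synapses are a standard model of principal subspace learning by local rules. Their global convergence has been established for the averaged dynamics, but the number of samples needed by the online network has remained open. In this paper we determine it for the similarity matching network, with any number of neurons and with sub-Gaussian inputs whose law is smooth. After a burn-in that is nearly linear in the input dimension, the squared subspace error decays as $1/n$. For Gaussian inputs the bound is asymptotically minimax, including the leading constant. Both kinds of synapses learn on one time scale, with any constant ratio $\Gamma\ge1$ of lateral to feedforward step sizes. No projection or orthonormalization is used, and the network may start at a saddle point. A limitation is that the burn-in depends polynomially on the condition number of the input covariance. The result shows that, in this setting, local plasticity costs nothing in worst case asymptotic accuracy.

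## 1 Introduction

In streaming principal component analysis (PCA), a learner sees independent vectors in $\mathbb R^d$ one at a time and estimates the span of the top $k$ eigenvectors of their covariance. A neural circuit that solves this problem faces an extra constraint: each synapse may use only the activities of the two neurons it connects. For $k=1$, Oja's rule meets this constraint and learns at a nearly optimal rate (Chou and Wang, 2020). For $k>1$, the algorithms with comparable guarantees orthonormalize their weights, which is not a local operation.

A well studied local alternative is the *similarity matching network* (Pehlevan et al., 2015, 2018). Its feedforward weights $W$ learn input-output correlations, and its lateral weights $M$ learn output-output correlations. The two sets of weights move in opposite directions on a common objective, so their analysis is simplest when $M$ is infinitely faster than $W$. Lipshutz and Lipshutz (2026) proved global stability of the associated ordinary differential equation (ODE) when the two rates are equal. They name as a next goal a convergence rate for the online algorithm, analogous to that of Chou and Wang.

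The objective of this paper is to prove such a rate. We share the single time scale viewpoint taken by Di Castro and Meir (2009) for actor-critic algorithms. They replace the separation of time scales by a constant gain, and observe that the critic's lag obeys a stable linear equation driven by the actor's velocity. Since the objective is bounded, the trajectory must then visit a neighborhood of a stationary point.

Here $M$ plays the part of the critic, since it tracks the output covariance produced by the current weights. Di Castro and Meir bound the driving term by a constant. In our analysis the analogous term cancels the error which the lag causes in the objective. This gives a finite budget for the motion of the weights. We then show that the randomness of the inputs forces the network to spend this budget until it reaches the principal subspace.

Section 2 reviews earlier results, and Section 3 sets up the problem. Section 4 presents the algorithm and the main theorems. Section 5 compares them with lower bounds and with other algorithms, and Section 6 discusses what remains open. All proofs are in the appendices.

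## 2 Previous Work

We restrict attention to work with convergence guarantees.

### 2.1 Streaming PCA algorithms

Jain et al. (2016) proved nearly optimal finite sample bounds for Oja's algorithm with $k=1$. Allen-Zhu and Li (2017) and Huang et al. (2021) treated general $k$. These analyses use the fact that the iterate, up to orthonormalization, is a product of independent random matrices applied to the initial point. Chou and Wang (2020) analyzed the local version of Oja's rule for a single neuron.

### 2.2 Hebbian/anti-Hebbian networks

Pehlevan et al. (2018) found the equilibria of the similarity matching ODE and determined their linear stability. Their ratio $\tau$ equals $1/(2\Gamma)$ in our notation. Centorrino et al. (2025) studied the offline dynamics with separated time scales, subject to two conjectures.

For $\Gamma=1$, Lipshutz and Lipshutz (2026) proved that the ODE reaches the principal subspace from almost every initial point. Their proof uses the exponential decay of $WW^\top-M^2$, and Appendix C uses a variant of this quantity. For $\Gamma=1$ the recursion for $M^{-1}W$ is also that of projection approximation subspace tracking (Yang, 1995). None of these works gives a finite sample bound on the subspace error.

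### 2.3 Techniques used here

Adding a squared velocity to an objective in order to obtain a Lyapunov function goes back at least to Brayton and Moser (1964). Escape from a saddle point by coupling two trajectories is due to Jin et al. (2017). Fang et al. (2019) applied such a coupling to stochastic gradient descent with dispersive noise. Our dynamics is not gradient descent and its noise has rank one, so their theorems do not apply directly.

## 3 The Problem Setup

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_{\rm op}$ for the operator norm.

### 3.1 The Inputs and the Network

**Assumption 1.** The inputs $x_0,x_1,\ldots$ are independent copies of a vector $x\in\mathbb R^d$. The matrix $C=\mathbb E[xx^\top]$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and $\Delta=\lambda_k-\lambda_{k+1}>0$, where $1\le k<d$.

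**Assumption 2.** There are constants $\sigma$ and $b$ such that:

1. $\|v^\top x\|_{L^p}\le\sigma\sqrt p$ for all unit vectors $v$ and all $p\ge2$.
2. $|\Pr(x\in D)-\Pr(x+v\in D)|\le b\|v\|$ for all vectors $v$ and Borel sets $D$.

Centered Gaussian inputs satisfy Assumption 2 with $\sigma=\sqrt{\lambda_1}$ and $b=1/(2\sqrt{\lambda_d})$. It also holds for any sub-Gaussian signal observed in independent isotropic Gaussian noise.

The state of the network is $z=(W,M)$, where $W\in\mathbb R^{k\times d}$ and $M$ is a symmetric positive definite $k\times k$ matrix. Given an input $x$, the activity follows $\dot y=Wx-My$ and settles at
$$y=Fx,\qquad F=M^{-1}W.$$
The lateral weights learn $\Gamma$ times as fast as the feedforward weights.

**Assumption 3.** We have $\Gamma\ge1$. The initial state is deterministic, with $M_0\succ0$ and $\Gamma W_0W_0^\top\succeq M_0^2$.

For example, one may take $M_0=I$ and any $W_0$ with orthonormal rows. No overlap with the principal subspace is required.

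### 3.2 Performance Measures

Let $P_*$ be the orthogonal projector onto the top $k$ eigenvectors of $C$, and let $P$ be the orthogonal projector onto the row space of $W$. The error of the network is $\|P-P_*\|^2$. Writing $x^{(i)}$ for the coordinates of $x$ in an ordered eigenbasis of $C$, define
$$\rho=\frac{\Delta}{\lambda_k},\qquad \nu=\sum_{i\le k<j}\frac{\mathbb E[(x^{(i)}x^{(j)})^2]}{\lambda_i}.$$
For centered Gaussian inputs, $\nu=k\sum_{j>k}\lambda_j$.

We also use the excess similarity matching cost
$$\begin{aligned}J&=\tfrac12\|C-C^{1/2}F^\top FC^{1/2}\|^2-\tfrac12\sum_{j>k}\lambda_j^2\\&=\tfrac12\|FCF^\top\|^2-\|FC\|^2+\tfrac12\sum_{i\le k}\lambda_i^2.\end{aligned}\tag{1}$$
It is nonnegative by the Eckart–Young theorem.

**A convention for constants.** Fix a tolerance $\eta\in(0,1]$ and set
$$\Lambda=\max\{2,\ k,\ \Gamma,\ \sigma,\ b,\ \lambda_1,\ \lambda_d^{-1},\ \Delta^{-1},\ \|W_0\|_{\rm op},\ \|M_0^{-1}\|_{\rm op},\ \eta^{-1}\}.$$
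A number is *moderate* if it lies between $\Lambda^{-q}$ and $\Lambda^q$ for an absolute constant $q$. The letter $B$ denotes a moderate number, at least $1$, which may change from line to line. Subscripted constants are fixed. We write $O(t)$ for a quantity of norm at most $Bt$. The dimension $d$ does not appear in $\Lambda$.

### 3.3 The Mean Dynamics

For a symmetric $d\times d$ matrix $Q$ let
$$g_Q(z)=\big(FQ-W,\ \Gamma(FQF^\top-M)\big).$$
The update direction for input $x$ is $h(z,x)=g_{xx^\top}(z)$, and its mean is $g=g_C$. Define
$$Y=FCF^\top,\qquad R=FC-W,\qquad E=Y-M.$$
Then $g=(R,\Gamma E)$. The matrix $E$ is the lag of the lateral weights behind the output covariance. Since $W^\top=F^\top M$, we have
$$RW^\top=EM-(WW^\top-M^2).\tag{2}$$

**Lemma 1.** Let $a\ge1$ be moderate, and let $\mathcal K_a$ be the convex set $\{z:\|z\|\le a,\ M\succeq I/a\}$.

1. On $\mathcal K_a$, the maps $F$, $E$, $J$ and $g_Q$, for $\|Q\|_{\rm op}\le\lambda_1$, are bounded by $B$ together with their first two derivatives. Moreover, $\|Dg_Q-Dg\|_{\rm op}\le B\|Q-C\|_{\rm op}$.
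2. For $z,z'\in\mathcal K_a$ and $p\ge2$,
$$\|h(z,x)\|_{L^p}\le Bp\sqrt d,\qquad \mathbb E\|h(z,x)-h(z',x)\|^2\le Bd\|z-z'\|^2.$$
3. For unit $w$ and $r>0$, $\Pr(|w^\top x|<r)\le2br$. Consequently $\nu\ge(d-k)/B$.

## 4 A Single Time Scale Algorithm and Its Sample Complexity

### 4.1 Using the Lag to Build a Lyapunov Function

Along the ODE $\dot z=g(z)$, the lag satisfies $\dot E=-\Gamma E+\dot Y$. This is the type of tracking equation studied by Di Castro and Meir (2009). We show in Appendix B that
$$\begin{aligned}\dot J&=-2\langle M\dot F,\dot FC\rangle-2(\Gamma-1)\langle EF,\dot FC\rangle,\\ \tfrac{d}{dt}\|E\|^2&=4\langle EF,\dot FC\rangle-2\Gamma\|E\|^2.\end{aligned}\tag{3}$$
The same term of indefinite sign appears in both lines. When $\Gamma\ge1$, a nonnegative multiple of the second line cancels it in the first. We use a slightly larger multiple, so that the lag is penalized even when $\Gamma=1$.

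Define the moderate constants
$$m_0=\tfrac12\min\Big\{\lambda_{\min}(M_0),\frac{\lambda_d}{2\Gamma}\Big\},\qquad V_{\max}=J(z_0)+\tfrac\Gamma2\|E(z_0)\|^2+1,$$
$$B_Y=2\sqrt k\,\lambda_1+\sqrt{2V_{\max}},\qquad \alpha=\frac{m_0}{4B_Y},$$
and put
$$V=J+\Big(\frac{\Gamma-1}2+\alpha\Big)\|E\|^2,\qquad \mathcal S=\{z:\ M\succeq m_0I,\ V(z)\le V_{\max}\}.$$
Since $\alpha\le\lambda_d/(32\lambda_1)$, we have $V(z_0)\le V_{\max}-1$.

**Theorem 2.** There is a moderate $a\ge1$ with $\mathcal S\subset\mathcal K_a$. For all $z\in\mathcal S$,
$$\langle\nabla V(z),g(z)\rangle\le-\|g(z)\|^2/B,\qquad \|g(z)\|^2\le BV(z).\tag{4}$$

### 4.2 The Updates Performed by the Synapses

The updates are those of Pehlevan et al. (2018). We only specify the step sizes.

> **Algorithm 1: Online similarity matching**
>
> Given $(W_0,M_0)$, a gain $\Gamma$, an initial step $\gamma$ and a burn-in length $N_0$, set
> $$\gamma_n=\frac{\gamma}{1+\rho\gamma\max\{n-N_0,0\}}.$$
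> For $n=0,1,\ldots$
>
> **Activity:** $y_n=M_n^{-1}W_nx_n$.
>
> **Feedforward synapses:** $W_{n+1}=W_n+\gamma_n(y_nx_n^\top-W_n)$.
>
> **Lateral synapses:** $M_{n+1}=M_n+\Gamma\gamma_n(y_ny_n^\top-M_n)$.

The next assumption is a quantitative form of the usual conditions on the sum of the steps and the sum of their squares.

**Assumption 4.** For a confidence level $\delta\in(0,1/3]$ and $\ell=\log(N_0/\delta)$,
$$\gamma N_0\ge B_1\ell^4,\qquad d\gamma^2N_0\le\frac1{B_1\ell^6}.$$
Here $B_1=\Lambda^{q_1}$, and $q_1$ is a sufficiently large absolute constant.

If $N_0\ge B_1^3\,d\,\ell^{14}$, both conditions hold with $\gamma=B_1\ell^4/N_0$. Assumption 4 implies
$$\gamma\ge e^{-\ell},\qquad d\gamma\le\frac1{B_1^2\ell^{10}},\qquad \sum_n\gamma_n^2\le(N_0+1)\gamma^2+\frac\gamma\rho\le3\gamma^2N_0.\tag{5}$$
In particular $\Gamma\gamma\le1/2$, so $M_{n+1}\succeq M_n/2$ and the algorithm is well defined. Assumptions 1–4 are in force from now on.

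### 4.3 Convergence Proof for the Algorithm

The proof has three stages. We first relate the iterates to the ODE, then show that they reach a neighborhood of the optimum, and finally compute the error inside that neighborhood. In each stage $B_1$ is chosen after all other constants.

#### 4.3.1 Relating the Iterates to the ODE

**Theorem 3.** Let $\varepsilon_*=1/(B_*\ell)$, where $B_*$ is any sufficiently large moderate constant. With probability at least $1-\delta/2$, all iterates lie in $\mathcal S$, the sequence $V(z_n)$ converges, and for all $i\le j$,
$$\Big\|z_j-z_i-\sum_{n=i}^{j-1}\gamma_ng(z_n)\Big\|\le\varepsilon_*,\tag{6}$$
$$V(z_j)\le V(z_i)-\frac1B\sum_{n=i}^{j-1}\gamma_n\|g(z_n)\|^2+\varepsilon_*.\tag{7}$$

Thus $M_n$ stays away from singularity without a projection, and $\sum_n\gamma_n\|g(z_n)\|^2\le B$. This sum is the budget mentioned in the introduction.

#### 4.3.2 Reaching a Neighborhood of the Optimum

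**Theorem 4.** Let $V_{\rm loc}>0$ be moderate. There is an event $\Omega$ of probability at least $1-\delta$ on which the conclusions of Theorem 3 hold and $V(z_n)\le V_{\rm loc}$ for all $n\ge N_0/2$.

The main difficulty is that $g$ also vanishes at non-principal eigenspaces. Near such a point there is an input direction $v$ of large variance with $Fv=0$. Shifting one input along $v$ leaves the output and the lateral update unchanged. It perturbs only $W$, and the perturbation has a component along the most unstable direction. The shifted and unshifted runs therefore separate. Their laws are close, so each has a constant chance of leaving the point.

#### 4.3.3 The Rate of Convergence

**Theorem 5.** There is an event $\Omega$ of probability at least $1-\delta$ on which $F_n^\top F_n\to P_*$, and such that for every $n>N_0$,
$$\mathbb E\big[\|P_n-P_*\|^2\,\mathbf 1_\Omega\big]\le(1+\eta)\,\frac{2\lambda_k\nu}{\Delta^2\,(n-N_0)}.$$

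**Corollary 6.** Under Assumptions 1–3, there is a moderate $B_2$ with the following property. If $N\ge3$ and $N\ge B_2\,d\log^{14}N$, then $\gamma$ and $N_0$ can be chosen so that
$$\mathbb E\|P_N-P_*\|^2\le(1+4\eta)\,\frac{2\lambda_k\nu}{\Delta^2N}.$$
For centered Gaussian inputs, this is at most
$$(1+4\eta)\,\frac{2k(d-k)\lambda_k\lambda_{k+1}}{(\lambda_k-\lambda_{k+1})^2\,N}.\tag{8}$$

## 5 A Comparison to Other Convergence Results

### The Rate and Its Constant

Consider Gaussian inputs with covariance $\lambda_{k+1}I+\Delta P_*$ and unknown $P_*$. Cai et al. (2013) showed that the minimax risk is at least a constant times
$$\min\Big\{k,\ d-k,\ \frac{k(d-k)\lambda_k\lambda_{k+1}}{\Delta^2N}\Big\}.$$
Hence the order of (8) cannot be improved.

The constant cannot be improved either. Parametrize $P_*$ locally by the angles $\theta_{ij}$ of rotation in the planes $i\le k<j$. The Fisher information is $\Delta^2/(\lambda_k\lambda_{k+1})$ times the identity, and the squared change in $P_*$ is $2\sum\theta_{ij}^2$ to leading order. By the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), every sequence of estimators satisfies
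$$\liminf_{N\to\infty}\ \sup_{P_*}\ N\,\mathbb E\|\hat P_N-P_*\|^2\ge\frac{2k(d-k)\lambda_k\lambda_{k+1}}{\Delta^2}.$$
This includes estimators that store all the data. The bound (8) matches it as $\eta\to0$.

### The Time Scale and the Type of Convergence

Centorrino et al. (2025) treat the limit $\Gamma\to\infty$, and Lipshutz and Lipshutz (2026) treat $\Gamma=1$. Both results are asymptotic and concern deterministic dynamics. Theorem 5 is a finite sample statement about the online algorithm, for every $\Gamma\ge1$.

For $k\ge2$, no larger range of gains is stable for all spectra. Pehlevan et al. (2018, Theorem 1) show that linear stability requires $\Gamma>(\lambda_1-\lambda_k)^2/(\lambda_1^2+\lambda_k^2)$, and this ratio can be arbitrarily close to $1$.

### The Inputs and the Initialization

The guarantees for Oja's algorithm in Section 2.1 need no smoothness of the input law and no lower bound on $\lambda_d$. In these respects they are stronger than ours. They use a random initial point and, for $k>1$, non-local updates.

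Some condition on the input law is necessary if the initial subspace is arbitrary. If every input lies on a coordinate axis, then a column of $W$ that starts at zero stays at zero.

## 6 Discussion and Future Work

We have shown that the online similarity matching network finds the principal subspace after a number of samples nearly linear in the dimension. For Gaussian inputs it then learns at the minimax rate. A constant ratio between the two plasticity rates suffices, and the leading error term does not depend on that ratio.

Several questions remain. First, the exponents in the burn-in were not optimized, and they are too large to guide practice. It would be useful to remove the dependence on $\lambda_d$ and to replace $d$ by an effective rank. Second, the step sizes use the relative gap $\rho$, and an adaptive local schedule would be preferable. Third, the activity is assumed to settle before each update, as in the original model. Finally, the two-run argument may extend to related networks for canonical correlation analysis.

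# APPENDIX

## A Proof of Lemma 1

1. Each map is built from $W$, $M$ and $M^{-1}$ by a bounded number of sums, products, inner products, and multiplications by $Q$ or $C$. We have $\|XX'\|\le\|X\|\|X'\|$ and $\|XQ\|\le\|X\|\|Q\|_{\rm op}$. The product rule therefore gives bounds that do not involve $d$. The last claim holds because $g_Q-g$ is linear in $Q-C$.

2. Let $X$ be a matrix with $d$ columns. Minkowski's inequality in $L^{p/2}$, applied to the sum over its rows, gives $\|Xx\|_{L^p}\le\sigma\sqrt p\,\|X\|$. Apply this with $X=I$, $F$, $F'$ and $F-F'$, and use the Cauchy–Schwarz inequality.

3. By Assumption 2,
$$\Pr(|w^\top x|<r)\le\Pr(w^\top x\le r)-\Pr(w^\top(x+2rw)\le r)\le2br.$$
Take $r=1/(8b)$. With probability at least $1/2$, both $|x^{(i)}|$ and $|x^{(j)}|$ are at least $r$. Each term of $\nu$ is therefore at least $r^4/(2\lambda_1)$. ∎

## B Proof of Theorem 2

Let $z\in\mathcal S$. Since $\|FC\|^2\le\lambda_1\operatorname{tr}Y\le\sqrt k\lambda_1\|Y\|$, the bound $J\le V_{\max}$ and (1) give $\|Y\|\le B_Y$. Also $\|E\|^2\le V_{\max}/\alpha$ and $\|F\|^2\le\operatorname{tr}Y/\lambda_d$. Hence $M=Y-E$ and $W=MF$ are bounded by $B$, and $\mathcal S\subset\mathcal K_a$.

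From now on $\mathcal K=\mathcal K_{2a}$. This set contains every point within distance $1/(2a)$ of $\mathcal S$.

Differentiating $W=MF$ along the ODE gives
$$M\dot F=R-\Gamma EF.\tag{9}$$
For symmetric $X$ we have $\langle X,\dot Y\rangle=2\langle XF,\dot FC\rangle$. Taking $X=E$ gives the second line of (3). Taking $X=Y$ gives $\dot J=2\langle YF-FC,\dot FC\rangle$. By (9),
$$YF-FC=EF-R=-M\dot F-(\Gamma-1)EF,$$
which gives the first line of (3). Combining the two lines,
$$\dot V=-2\langle M\dot F,\dot FC\rangle+4\alpha\langle EF,\dot FC\rangle-\Gamma(\Gamma-1+2\alpha)\|E\|^2.$$

Put $t=\|\dot FC^{1/2}\|$. Then $\langle M\dot F,\dot FC\rangle\ge\lambda_{\min}(M)t^2$, and
$$4\alpha\langle EF,\dot FC\rangle\le4\alpha\|E\|\,\|Y\|_{\rm op}^{1/2}\,t\le\alpha\|E\|^2+4\alpha\|Y\|_{\rm op}t^2.$$
On $\mathcal S$ we have
$$4\alpha\|Y\|_{\rm op}\le\lambda_{\min}(M).\tag{10}$$
It follows that $\dot V\le-\lambda_{\min}(M)\lambda_d\|\dot F\|^2-\alpha\|E\|^2$. By (9), $\|g\|\le B(\|\dot F\|+\|E\|)$. This proves the first inequality in (4).

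For the second, take a small moderate $s>0$, so that $z+sg\in\mathcal K$. Taylor's theorem gives
$$0\le V(z+sg)\le V(z)-s\|g\|^2/B+Bs^2\|g\|^2.$$
Choosing also $s\le1/(2B^2)$ completes the proof. ∎

**Remark.** The first inequality in (4) used only that $z\in\mathcal K$, that (10) holds, and that the spectrum of $C$ lies in $[\lambda_d,\lambda_1]$. We will apply it to another covariance matrix with these properties.

## C Proof of Theorem 3

Let $n_{\mathcal S}$ be the first time at which $z_n\notin\mathcal S$, and write $h_n=h(z_n,x_n)$. Define
$$H(z)=\Gamma WW^\top-M^2,\qquad \Psi(z)=(z,V(z),H(z)).$$
For $n<n_{\mathcal S}$, define $e_n$ by
$$\Psi(z_{n+1})=\Psi(z_n)+\gamma_nD\Psi(z_n)g(z_n)+e_n.\tag{11}$$

### C.1 The Accumulated Noise

The term $e_n$ is the sum of the martingale difference $\xi_n=\gamma_nD\Psi(z_n)(h_n-g(z_n))$ and a Taylor remainder. Set $\xi_n=0$ for $n\ge n_{\mathcal S}$.

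For martingale differences in a Hilbert space and $p\ge2$, the inequalities of Burkholder, Doob and Minkowski give
$$\Big\|\sup_j\Big\|\sum_{n<j}\xi_n\Big\|\Big\|_{L^p}\le2p\Big(\sum_n\|\xi_n\|_{L^p}^2\Big)^{1/2}.$$
Take $p=2\ell$. By Lemma 1, (5) and Assumption 4, the right side is at most $B/(\sqrt{B_1}\,\ell)$. Minkowski's inequality also gives
$$\Big\|\sum_{n<n_{\mathcal S}}\gamma_n^2\|h_n\|^2\Big\|_{L^p}\le Bp^2d\sum_n\gamma_n^2\le\frac B{B_1\ell^4}.$$
By Markov's inequality, with probability at least $1-2e^{-p}\ge1-\delta/2$, neither random variable exceeds $e$ times its bound. We work on this event.

Each step taken before $n_{\mathcal S}$ then has length at most $1$. Since also $M_{n+1}\succeq M_n/2$, the segment from $z_n$ to $z_{n+1}$ lies in $\mathcal K$. The Taylor remainder is thus at most $B\gamma_n^2\|h_n\|^2$. For large $B_1$ we obtain
$$\Big\|\sum_{n=i}^{j-1}e_n\Big\|\le\varepsilon_*\quad\text{for all finite }i\le j\le n_{\mathcal S}.\tag{12}$$
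The martingale is bounded in $L^2$. After discarding a null set, the series $\sum_{n<n_{\mathcal S}}e_n$ therefore converges.

### C.2 The Iterates Do Not Leave $\mathcal S$

We use the following comparison. Suppose symmetric matrices satisfy
$$X_0\succeq0,\qquad X_{n+1}\succeq(1-t_n)X_n+f_n,\qquad t_n\in[0,1],$$
and every sum of consecutive $f_n$ has norm at most $\varepsilon_*$. Then $X_n\succeq-\varepsilon_*I$. Indeed, $X_n\succeq\sum_{j<n}w_jf_j$ with $0\le w_0\le\dots\le w_{n-1}=1$, and this sum is a convex combination of the sums $\sum_{j=i}^{n-1}f_j$.

By (2),
$$\begin{aligned}DH(z)g(z)&=\Gamma(RW^\top+WR^\top)-\Gamma(EM+ME)\\&=-2H+2(\Gamma-1)M^2\succeq-2H.\end{aligned}$$
Assumption 3 says that $H(z_0)\succeq0$. The comparison, with $t_n=2\gamma_n$, gives $H(z_n)\succeq-\varepsilon_*I$ for $n\le n_{\mathcal S}$.

Take $B_*$ so large that $\varepsilon_*\le\min\{1,m_0,m_0^2/2\}$. For $n<n_{\mathcal S}$,
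$$\Gamma F_nF_n^\top=I+M_n^{-1}H(z_n)M_n^{-1}\succeq I/2,$$
and so $Y_n\succeq\lambda_dI/(2\Gamma)\succeq2m_0I$. Now apply the comparison to $M_n-2m_0I$, with $t_n=\Gamma\gamma_n$. It gives $M_n\succeq m_0I$ for $n\le n_{\mathcal S}$.

Finally, (4), (11) and (12) give $V(z_n)\le V(z_0)+1\le V_{\max}$ for $n\le n_{\mathcal S}$. Hence $n_{\mathcal S}=\infty$. The same three displays give (6) and (7). The sequence $V(z_n)$ is nonnegative, and it is the sum of a nonincreasing sequence and a convergent one. It therefore converges. ∎

## D Proof of Theorem 4

### D.1 States at Which the Mean Update Is Small

**Lemma 7.** There is a moderate $\varepsilon_0>0$ with the following property. Let $z\in\mathcal S$ and $r=\|g(z)\|\le\varepsilon_0$. Then $FF^\top=I+O(r)$, and one of two cases holds.

**(i)** We have $V(z)=O(r)$ and
$$P=P_*+O(r),\qquad \lambda_{\min}(M)=\lambda_k+O(r),\qquad F^\top M^{-1}F=P_*C^{-1}+O(r).$$

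**(ii)** We have $V(z)\ge\Delta^2/8$. Moreover, there are a linear map $A$, a number $\mu\ge\Delta/(2\lambda_1)$, and unit vectors $u\in\mathbb R^k$, $v\in\mathbb R^d$ with $Fv=0$, such that for $\psi=(uv^\top,0)$,
$$\|Dg(z)-A\|_{\rm op}\le Br,\qquad A^\top\psi=\mu\psi,\qquad \|e^{tA}\|_{\rm op}\le Be^{\mu t}\quad(t\ge0).$$

*Proof.* We first show that $z$ is close to an exact equilibrium for a nearby covariance. By (2),
$$FF^\top-I=M^{-1}(EM-RW^\top)M^{-1}=O(r).$$
Hence $\tilde F=(FF^\top)^{-1/2}F=F+O(r)$, and $P=\tilde F^\top\tilde F$. Since $FC(I-P)=R(I-P)$, we have $PC(I-P)=O(r)$. Define
$$\tilde C=PCP+(I-P)C(I-P),\qquad \tilde M=\tilde FC\tilde F^\top,\qquad \tilde z=(\tilde M\tilde F,\tilde M).$$
Then $\tilde C=C+O(r)$, $\tilde z=z+O(r)$ and $g_{\tilde C}(\tilde z)=0$. For small $\varepsilon_0$, the point $\tilde z$ is interior to $\mathcal K$.

The eigenvalues $\tilde\lambda_i$ of $\tilde C$ lie in $[\lambda_d,\lambda_1]$. By Weyl's inequality, $\tilde\lambda_i=\lambda_i+O(r)$, so we may assume $\tilde\lambda_k-\tilde\lambda_{k+1}\ge\Delta/2$. The spectrum of $\tilde C$ consists of the eigenvalues of $\tilde M$ and those of $\tilde C$ on $\ker P$. Let $m$ be the smallest of the former, with unit eigenvector $u$. Let $c$ be the largest of the latter, with unit eigenvector $v\in\ker P$.

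*Suppose $m\ge\tilde\lambda_k$.* Then $P$ projects onto the top $k$ eigenvectors of $\tilde C$, and $m=\tilde\lambda_k$. The Davis–Kahan theorem, in the form of Yu et al. (2015), gives $\|P-P_*\|\le2\sqrt2\,\|\tilde C-C\|/\Delta$. Also $\tilde F^\top\tilde M^{-1}\tilde F=P\tilde C^{-1}$. Finally, $E(\tilde z)=0$ and $\|\tilde FC\|\ge\|\tilde M\|$, so
$$V(\tilde z)\le\tfrac12\sum_{i\le k}(\lambda_i^2-\tilde\lambda_i^2)=O(r).$$
These facts give (i).

*Suppose $m<\tilde\lambda_k$.* Then $m\le\tilde\lambda_{k+1}$ and $c\ge\tilde\lambda_k$. For small $\varepsilon_0$ we have $\lambda_{\min}(Y)\le\lambda_k-\Delta/2$. The nonzero eigenvalues of $C^{1/2}F^\top FC^{1/2}$ are those of $Y$. The Hoffman–Wielandt inequality, applied to (1), gives
$$V(z)\ge\tfrac12(\lambda_k-\lambda_{\min}(Y))^2\ge\Delta^2/8.$$

Put $A=Dg_{\tilde C}(\tilde z)$ and $\mu=c/m-1\ge\Delta/(2\lambda_1)$. Lemma 1 gives $\|Dg(z)-A\|_{\rm op}\le Br$. Split the space of pairs $(X,S)$, with $S$ symmetric, into the orthogonal subspaces
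$$\mathcal N=\{(X,0):XP=0\},\qquad \mathcal T=\{(X,S):XP=X\}.$$

On $\mathcal N$ we have $X\tilde C\tilde F^\top=0$, and therefore
$$A(X,0)=(\tilde M^{-1}X\tilde C-X,\ 0).$$
Thus $\mathcal N$ is invariant and $A$ is self-adjoint on it. Its largest eigenvalue there is $\mu$, with eigenvector $\psi$.

The subspace $\mathcal T$ contains $\tilde z$. It is invariant under the flow of $g_{\tilde C}$, because $\tilde C$ commutes with $P$. It is therefore invariant under $A$, and $A^\top\psi=\mu\psi$ follows.

It remains to bound $e^{tA}$ on $\mathcal T$. Let $\tilde V$ be $V$ with $\tilde C$ in place of $C$ and with the same $\alpha$. For states in $\mathcal T$, the matrix subtracted from $\tilde C$ in (1) is supported on the range of $P$. At $\tilde z$ it equals $P\tilde C$, and the lag is zero. So $\tilde z$ minimizes $\tilde V$ among states in $\mathcal T$.

Fix $t$ and a unit vector $\zeta\in\mathcal T$. Let $z^s(\cdot)$ solve $\dot z=g_{\tilde C}(z)$ from $\tilde z+s\zeta$. Condition (10) holds strictly at $\tilde z$, so it holds along $z^s$ on $[0,t]$ for small $s>0$. By the remark in Appendix B,
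$$\int_0^t\|\dot z^s\|^2\le B\big(\tilde V(\tilde z+s\zeta)-\tilde V(\tilde z)\big)\le Bs^2.$$
Hence $\|z^s(t)-\tilde z\|\le s(1+B\sqrt t)$. Dividing by $s$ and letting $s\to0$ gives $\|e^{tA}\zeta\|\le1+B\sqrt t$. Since $\mu\ge\Delta/(2\lambda_1)$, this is at most $Be^{\mu t}$. ∎

### D.2 Leaving a Saddle Point

Set
$$L=\lceil B_T\ell/\gamma\rceil,\qquad T=\gamma L\in[1,2B_T\ell],\qquad \varepsilon=\frac1{B_\varepsilon\ell}.$$
The moderate constants $B_T$, $B_\varepsilon$ and $B_1$ are chosen large, in this order. In particular, $\varepsilon\le\min\{\varepsilon_0,1/(2a)\}$.

**Lemma 8.** Let $z\in\mathcal S$ satisfy $\|g(z)\|\le\varepsilon$ and case (ii) of Lemma 7. Run the algorithm from $z$ with the constant step $\gamma$. Then
$$\Pr\Big(\max_{n\le L}\|z_n-z\|>\varepsilon\Big)\ge\frac18.$$

*Proof.* In this proof, $B$ does not depend on $B_T$, $B_\varepsilon$ or $B_1$.

Let $z_n'$ be the run from $z$ with inputs $x_0+v/(4b),\,x_1,\,x_2,\ldots$, and put $\zeta_n=z_n'-z_n$. Since $Fv=0$, both runs have the same first output. Hence
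$$\zeta_1=\frac\gamma{4b}\,(Fx_0v^\top,\ 0),\qquad \langle\psi,\zeta_1\rangle=\frac\gamma{4b}\,u^\top Fx_0.$$
We have $\|F^\top u\|\ge1/2$, so Lemma 1 gives $\Pr(|u^\top Fx_0|<1/(32b))\le1/8$. Markov's inequality gives $\Pr(\|Fx_0\|>B)\le1/8$. Thus, with probability at least $3/4$,
$$|\langle\psi,\zeta_1\rangle|\ge\gamma/B,\qquad \|\zeta_1\|\le B\gamma.\tag{13}$$
Condition on an $x_0$ for which (13) holds.

Let $n_*$ be the first time at which either run is farther than $\varepsilon$ from $z$. For $1\le n<n_*$, write
$$\zeta_{n+1}=e^{\gamma A}\zeta_n+\gamma(f_n+\chi_n),$$
where
$$\chi_n=h(z_n',x_n)-h(z_n,x_n)-g(z_n')+g(z_n)$$
and $f_n$ collects the remaining terms. By Lemma 1, $\chi_n$ is a martingale difference with conditional second moment at most $Bd\|\zeta_n\|^2$. On the ball of radius $\varepsilon$ about $z$ we have $\|Dg-A\|_{\rm op}\le B\varepsilon$. Also $\|e^{\gamma A}-I-\gamma A\|_{\rm op}\le B\gamma^2$. Therefore $\|f_n\|\le B(\varepsilon+\gamma)\|\zeta_n\|$.

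Put $U_j=e^{j\gamma(A-\mu I)}$, so that $\|U_j\|_{\rm op}\le B$. For $1\le n\le L$ define
$$\omega_n=U_{n-1}\zeta_1+r_n,\qquad r_n=\gamma\sum_{j=1}^{n-1}\mathbf 1_{\{j<n_*\}}\,e^{-\mu\gamma j}\,U_{n-1-j}(f_j+\chi_j).$$
For $n\le n_*$ we have $\omega_n=e^{-\mu\gamma(n-1)}\zeta_n$.

Let $w=\max_{n\le L}\|\omega_n\|_{L^2}$, which is finite. Use the triangle inequality for the terms $f_j$ and orthogonality for the terms $\chi_j$. This gives
$$\|r_n\|_{L^2}\le\theta w,\qquad \theta=B\big((\varepsilon+\gamma)T+\sqrt{d\gamma T}\big).$$
By (5), the choice of $B_\varepsilon$ and $B_1$ makes $\theta$ smaller than any prescribed moderate number. Then $w\le B\|\zeta_1\|+w/2$, so $\|r_L\|_{L^2}\le B\theta\gamma$.

By Chebyshev's inequality and (13), we have $\|r_L\|\le\frac12|\langle\psi,\zeta_1\rangle|$ with conditional probability at least $2/3$. Since $U_j^\top\psi=\psi$, this implies $\|\omega_L\|\ge\gamma/B$. If also $n_*>L$, then
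$$2\varepsilon\ge\|\zeta_L\|\ge e^{\mu(B_T\ell-1)}e^{-\ell}/B.$$
For large $B_T$ the right side exceeds $2$, which is impossible. Removing the conditioning, we get $\Pr(n_*\le L)\ge\frac34\cdot\frac23=\frac12$.

Let $\pi$ and $\pi'$ be the probabilities that the first and the second run leave the ball by time $L$. We have shown that $\pi+\pi'\ge1/2$. Assumption 2 gives $\pi'\le\pi+1/4$. Hence $\pi\ge1/8$. ∎

### D.3 Counting Blocks

Let $B_g\ge1$ be a moderate Lipschitz constant of $g$ on $\mathcal K$. Apply Theorem 3 with $\varepsilon_*=\varepsilon/(4B_g)$. Take $B_\varepsilon$ so large that $\varepsilon_*\le V_{\rm loc}/2$, and that case (i) of Lemma 7 with $r\le\varepsilon$ implies $V\le V_{\rm loc}/2$.

Consider the first $n_b=\lfloor N_0/(2L)\rfloor$ blocks of $L$ steps. By Assumption 4, $n_b\ge\lfloor B_1\ell^3/(4B_T)\rfloor$. Call a block *idle* if both of the following hold:

- its initial state $z$ lies in $\mathcal S$, with $V(z)>V_{\rm loc}/2$ and $\|g(z)\|\le\varepsilon$;
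- the next $L$ iterates stay within distance $\varepsilon$ of $z$.

A state satisfying the first condition is in case (ii). By Lemma 8, each block is non-idle with conditional probability at least $1/8$ given the past. By the Azuma–Hoeffding inequality, at least $n_b/16$ blocks are non-idle, except with probability $e^{-n_b/128}\le\delta/2$. Let $\Omega$ be the intersection of this event with that of Theorem 3.

Work on $\Omega$, and suppose that $V>V_{\rm loc}/2$ at the start of every block. We claim that each non-idle block satisfies $\sum\gamma\|g(z_n)\|\ge\varepsilon_*$, where the sum is over the block.

If the block moves farther than $2\varepsilon_*$ from its initial state $z$, the claim follows from (6). Otherwise it can be non-idle only because $\|g(z)\|>\varepsilon$. In that case $\|g(z_n)\|\ge\varepsilon/2$ throughout the block, and the claim follows from $T\ge1$.

By the Cauchy–Schwarz inequality, each non-idle block contributes at least $\varepsilon_*^2/T\ge1/(B\ell^3)$ to $\sum_n\gamma_n\|g(z_n)\|^2$. By (7), this sum is at most $B$. Hence $n_b\le B\ell^3$, with $B$ independent of $B_1$. This is false for large $B_1$.

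So $V(z_i)\le V_{\rm loc}/2$ for some $i\le N_0/2$. By (7), $V(z_n)\le V_{\rm loc}$ for all $n\ge i$. ∎

## E Proofs of Theorem 5 and Corollary 6

Let the columns of $U_\perp$ be the last $d-k$ eigenvectors of $C$. Put $C_\perp=U_\perp^\top CU_\perp$ and $x_\perp=U_\perp^\top x$, and define
$$G=FU_\perp,\qquad \Phi(z)=\|M^{-1/2}WU_\perp\|^2=\langle G,MG\rangle.$$
Let $\eta'=\eta/8$ and $\mathcal G=\{z\in\mathcal S:V(z)\le V_{\rm loc}\}$.

**Lemma 9.** There are moderate $V_{\rm loc},\gamma_{\rm loc}>0$ such that, for all $z\in\mathcal G$ and $0<t\le\gamma_{\rm loc}$, case (i) of Lemma 7 holds and
$$\|P-P_*\|^2\le2(1+\eta')\Phi(z)/\lambda_k,\tag{14}$$
$$\mathbb E\,\Phi(z+t\,h(z,x))\le\big(1-(2-\eta')\rho t\big)\Phi(z)+(1+\eta')\nu t^2.\tag{15}$$

*Proof.* By (4), $r=\|g(z)\|\le B\sqrt{V_{\rm loc}}$. Thus $r$ can be made smaller than any prescribed moderate number. Taking $V_{\rm loc}<\Delta^2/8$ excludes case (ii). Case (i) gives $\|G\|^2\le(1+O(r))\Phi/\lambda_k$. Now (14) follows from
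$$\|P-P_*\|^2=2\|PU_\perp\|^2=2\langle G,(FF^\top)^{-1}G\rangle.$$

Write $z^+=(W^+,M^+)=z+t\,h(z,x)$ and $y=Fx$. Completing the square gives the exact identity
$$\Phi(z^+)=\big[2\langle G,W^+U_\perp\rangle-\langle G,M^+G\rangle\big]+\big\|(M^+)^{-1/2}(W^+U_\perp-M^+G)\big\|^2.\tag{16}$$
Since $\mathbb E[yx_\perp^\top]=GC_\perp$, the bracket has expectation
$$\Phi+t\big(2\langle G,GC_\perp\rangle-2\Phi-\Gamma\langle G,EG\rangle\big)\le(1-2\rho t+Brt)\,\Phi.$$

For the last term of (16), we have $(M^+)^{-1}\preceq M^{-1}/(1-\Gamma t)$ and
$$W^+U_\perp-M^+G=t(yx_\perp^\top+Z),\qquad Z=\big((\Gamma-1)M-\Gamma yy^\top\big)G.$$
Here $\mathbb E\|M^{-1/2}Z\|^2\le B\Phi$. With $D=F^\top M^{-1}F-P_*C^{-1}$, the definition of $\nu$ gives
$$\mathbb E\|M^{-1/2}yx_\perp^\top\|^2=\nu+\mathbb E\big[(x^\top Dx)\|x_\perp\|^2\big].$$
The matrix $D$ is symmetric, has rank at most $2k$, and is $O(r)$. For each unit vector $w$, Assumption 2 gives $\mathbb E[(w^\top x)^2\|x_\perp\|^2]\le16\sigma^4(d-k)$. Since $\nu\ge(d-k)/B$, the last display is at most $(1+Br)\nu$.

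Now use
$$\|X+X'\|^2\le(1+\eta'/2)\|X\|^2+(1+2/\eta')\|X'\|^2.$$
The last term of (16) then has expectation at most
$$\frac{t^2}{1-\Gamma t}\big((1+\eta'/2)(1+Br)\nu+B\Phi\big).$$
Taking $r$ and $t$ small gives (15). ∎

### Proof of Theorem 5

Take $V_{\rm loc}$ from Lemma 9 and $\Omega$ from Theorem 4. By (5), $\gamma\le\gamma_{\rm loc}$ for large $B_1$.

Let $n_1=\lceil N_0/2\rceil$, and let $\Omega_n$ be the event that $z_j\in\mathcal G$ for $n_1\le j\le n$. This event is determined by $x_0,\ldots,x_{n-1}$, and $\Omega\subset\Omega_{n+1}\subset\Omega_n$. Put $a_n=\mathbb E[\Phi(z_n)\mathbf 1_{\Omega_n}]$. Since $\Phi\ge0$, (15) gives
$$a_{n+1}\le\big(1-(2-\eta')\rho\gamma_n\big)a_n+(1+\eta')\nu\gamma_n^2,\qquad a_{n_1}\le B.$$

Let $\kappa=(1+\eta')/(1-\eta')$. For $n\ge N_0$ let
$$s_n=\frac1{\rho\gamma_n}=\frac1{\rho\gamma}+n-N_0\ge2.$$
We claim that
$$a_n\le\frac{\kappa\nu}{\rho^2s_n}\qquad(n\ge N_0).\tag{17}$$

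At $n=N_0$, iterating the recursion with the constant step gives
$$a_{N_0}\le Be^{-\rho\gamma\lfloor N_0/2\rfloor}+\frac{(1+\eta')\nu\gamma}{(2-\eta')\rho}.$$
The second term is at most $\kappa\nu\gamma/(2\rho)$. So is the first for large $B_1$, because $\gamma N_0\ge B_1\ell^4$, $\gamma\ge e^{-\ell}$ and $\nu\ge1/B$. The induction step follows from
$$\Big(1-\frac{2-\eta'}s\Big)\frac\kappa s+\frac{1+\eta'}{s^2}=\frac{\kappa(s-1)}{s^2}\le\frac\kappa{s+1}.$$

By (14) and (17),
$$\mathbb E\big[\|P_n-P_*\|^2\mathbf 1_\Omega\big]\le(1+\eta')\kappa\,\frac{2\nu}{\lambda_k\rho^2s_n}.$$
We have $(1+\eta')\kappa\le1+\eta$, $\lambda_k\rho^2=\Delta^2/\lambda_k$ and $s_n\ge n-N_0$. This proves the stated bound.

On $\Omega$ we have $\sum_n\gamma_n\|g(z_n)\|^2<\infty$, while $\sum_n\gamma_n=\infty$. Hence $\liminf_n\|g(z_n)\|=0$. In $\mathcal G$ we have $V\le B\|g\|$, so the convergent sequence $V(z_n)$ has limit $0$. By (4), $g(z_n)\to0$. Lemma 7 now gives $F_nF_n^\top\to I$ and $P_n\to P_*$, and therefore $F_n^\top F_n\to P_*$. ∎

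### Proof of Corollary 6

Take $\delta=N^{-2}$, $N_0=\lfloor\eta N/2\rfloor$ and $\gamma=B_1\ell^4/N_0$. Since $\ell\le3\log N$, Assumption 4 holds for large $B_2$. Also $1/(N-N_0)\le(1+\eta)/N$.

The error never exceeds $2k$, so the complement of $\Omega$ contributes at most $2k/N^2$. For large $B_2$, this is at most $2\eta\lambda_k\nu/(\Delta^2N)$. The result follows from Theorem 5 and $(1+\eta)^2+\eta\le1+4\eta$. ∎
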